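\documentclass[11pt,a4paper]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\ii}{\mathcal I}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Limits to Uniqueness and Moment Convergence for Estimating Functions of Diffusions Sampled Over a Fixed Time Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion with a fixed starting point is observed at high frequency on $[0,1]$. A $p$-dimensional parameter of its diffusion coefficient is estimated from $q$ approximate martingale estimating functions satisfying Jacobsen's condition. For $q>p$, and under analyticity, growth and non-degeneracy conditions, we determine exactly which powers of the normalised error are uniformly integrable for estimators that minimise the norm of the system over a compact convex set, up to a constant factor. If a deterministic sign condition holds, all powers are. Otherwise the critical power is $q-\rho$, where $\rho\le p$ is the maximal rank of a Jacobian at a false root. In an explicit model, the critical power is $q-p$ for every such system at almost every parameter value, although another estimator has bounded normalised moments of all orders. For $p=q=1$, and without analyticity, we find the sharp efficiency bound for estimating functions without false roots. In particular, when the Fisher information is positive, an efficient estimating function is free of false roots if and only if the diffusion coefficient is monotone in the parameter at every state.
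\end{abstract}

\section{Introduction}

Diffusion models in finance and the life sciences have to be fitted to finitely many observations, usually without a formula for the transition density. One may then optimise a contrast, as in Genon-Catalot and Jacod (1993), or solve martingale estimating equations, as in Bibby and S\o rensen (1995). The asymptotic theory of the second approach is reviewed by Jacod and S\o rensen (2018). With more equations than parameters, it becomes the generalised method of moments of Hansen (1982).

We consider the model
\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+b(X_t;\theta)\,dW_t,\qquad X_0=x_0,
\end{equation}
observed at the times $i/n$, $i=0,\dots,n$, and estimating functions
\[
G_n(\lambda)=\sum_{i=1}^n g(1/n,X_{i/n},X_{(i-1)/n};\lambda).
\]
Throughout, $\theta$ is the true value, $\lambda$ is a trial value, and $v=b^2$. For a scalar parameter, Dohnal (1987) and Gobet (2001) identified the random Fisher information
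\[
\ii(\theta)=\frac12\int_0^1\Big(\frac{\partial_\theta v}{v}\Big)^2(X_t;\theta)\,dt.
\]
Jakobsen and S\o rensen (2017), henceforth JS, proved that $G_n$ has a root which is eventually unique on compact sets and asymptotically mixed normal at rate $\sqrt n$. They also gave a simple condition for efficiency. They point out two difficulties: their identifiability assumption involves the whole sample path, and the limit distribution may have no moments. This paper determines how far their uniqueness statement can be extended, and how far convergence in distribution can be strengthened to convergence of moments.

Both questions are governed by a feature of the fixed time interval. The limit of $G_n$ is an integral against the occupation measure of $X$. This measure is random, and it comes close to any prescribed design with positive probability.

For a single equation, we show that uniqueness of the root has an exact price. Only the information collected at states $x$ where the one number $v(x;\theta)$ already determines $\theta$ can be used. Consequently, the assumptions and the efficiency condition of JS are compatible only in models that are monotone in the parameter. For $v=1+(x-\theta)^2$, $\theta\in\RR$, no estimating function at all satisfies their assumptions.

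The natural remedy is to add equations, and our main theorem says what this achieves. For analytic models and weights, with $q$ equations and $p<q$ parameters, it gives the critical moment order $r^*$ of estimators that minimise $|G_n|$. Either a sign condition holds and $r^*=\infty$, or $r^*=q-\rho$ for an integer $\rho\le p$. The order depends neither on the drift nor on $x_0$. Informally, the designs that produce a false root have codimension $q-\rho$, and the occupation measure falls within $n^{-1/2}$ of them with probability about $n^{-(q-\rho)/2}$. For $v=2+\sin\theta x$ and almost every $\theta$, an overidentified system of this kind has uniformly integrable normalised squared error if and only if it has at least four equations, and no system gives all moments.

The closest result on moments in this sampling scheme is that of Uchida and Yoshida (2013). They prove convergence of all moments for quasi-likelihood estimators when a random identifiability index has all inverse moments, and they give criteria for this. Our index $\chi$ below is the analogue of theirs, but it may have only finitely many inverse moments, and the task is to find how many. Dom\'inguez and Lobato (2004) showed by examples that finitely many instruments, even optimal ones, can fail to identify a conditional moment model. Small, Wang and Yang (2000) survey multiple roots, and Moreira, Newey and Sharifvaghefi (2026) study global minimisation in linear instrumental variable models. Kinal (1980) showed that, in Gaussian linear models and at a fixed sample size, two-stage least squares has moments exactly of the orders below $q-p+1$. Our formula returns that number for linear diffusion models with independent regressor--weight products when the sign condition fails. We know of no earlier result giving the critical order for nonlinear systems.

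Section 2 contains the assumptions, Section 3 the main results, and Section 4 examples. Proofs are in Section 5. Appendix A states two results from real geometry that they use.

\section{Preliminaries}

\subsection{Model and Estimating Functions}

The state space $\mathcal X$ is an open interval, $x_0\in\mathcal X$ is deterministic, $\Theta\subseteq\RR^p$ is open and convex, and $g(t,y,x;\lambda)$ takes values in $\RR^q$. Polynomial growth refers to the state variables, and is uniform for $t\in[0,1]$ and for parameters in compact sets. The following assumption is always in force. It is Assumptions 2.4 and 2.5 of JS, read coordinatewise.

\begin{assumption}\label{basic}
\begin{enumerate}
\item[(i)] We have $b>0$, and $a$ and $b(\cdot;\theta)$ are globally Lipschitz. Their derivatives up to order six in $x$ and two in $\theta$ are continuous and of polynomial growth.
\item[(ii)] The derivatives of $g$ up to order three in $t$, eight in $y$ and two in the parameter are continuous and of polynomial growth. The remainder of the third order expansion at $t=0$ is $t^4$ times a function of polynomial growth.
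\item[(iii)] For every $\theta$, the $\PP_\theta$-conditional mean of the $i$th term of $G_n(\theta)$, given $X_{(i-1)/n}$, is $n^{-2}$ times a function of polynomial growth. Moreover $\partial_yg(0,x,x;\theta)=0$ (Jacobsen's condition).
\end{enumerate}
\end{assumption}

We call $w(x;\lambda)=\frac12\partial_y^2g(0,x,x;\lambda)$ the \emph{weight}. By Lemma 2.7 of JS and Taylor's formula,
\begin{equation}\label{taylor}
g(t,y,x;\lambda)=w(x;\lambda)\{(y-x)^2-tv(x;\lambda)\}+(y-x)^3R_1+t(y-x)R_2+t^2R_3,
\end{equation}
where the $R_j$ have polynomial growth and $R_1,R_2$ are continuous in $(y,x,\lambda)$. Every smooth $w$ with derivatives of polynomial growth is a weight: take $R_j=0$.

For a finite signed measure $\mu$ with compact support, put
\[
\varphi(x;\lambda)=w(x;\lambda)\{v(x;\theta)-v(x;\lambda)\},\qquad
A(\lambda;\mu)=\int\varphi(x;\lambda)\,\mu(dx).
\]
The limit in probability of $G_n(\lambda)$ is $A(\lambda)=\int_0^1\varphi(X_t;\lambda)\,dt$; see Lemma 5.1 of JS.

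\subsection{Estimators}

Fix a compact convex set $K\subset\Theta$ with $\theta$ in its interior.

\begin{definition}
For a constant $\gamma\ge1$, a \emph{$\gamma$-minimiser} is a $K$-valued statistic $\hat\theta_n$ with $|G_n(\hat\theta_n)|\le\gamma\min_K|G_n|$.
\end{definition}

Any root in $K$ satisfies this inequality. So does any minimiser of $G_n(\lambda)^*V_n(\lambda)G_n(\lambda)$, for a suitable $\gamma$, if the symmetric matrices $V_n(\lambda)$ have their eigenvalues in a fixed compact subset of $(0,\infty)$. Here $*$ denotes transposition, and the matrices may depend on the data in any way.

\subsection{Assumptions for the Main Theorem}

\begin{assumption}\label{analytic}
\begin{enumerate}
\item[(i)] $\mathcal X=\RR$, and $v$ and $w$ are real analytic on $\RR\times\Theta$. The function $1/v$ and all partial derivatives of $v$ and $w$ have polynomial growth.
\item[(ii)] For each $\lambda$, the $q$ components of $w(\cdot;\lambda)$ are linearly independent, and so are the $p$ components of $\partial_\theta v(\cdot;\lambda)$.
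\item[(iii)] The map $\lambda\mapsto v(\cdot;\lambda)$ is injective.
\end{enumerate}
\end{assumption}

\section{Main Results}

\subsection{Main Theorem}

\begin{definition}
A value $\lambda$ is \emph{separated} from $\theta$ if there is $c\in\RR^q\setminus\{0\}$ such that $c\cdot\varphi(x;\lambda)\ge0$ for all $x$. Let
\[
\rho=\max\{\rank\partial_\lambda A(\lambda;\mu):\ \lambda\in\Theta\setminus\{\theta\},\ A(\lambda;\mu)=0\},
\]
where $\mu$ ranges over finite signed measures with compact support. The \emph{critical order} is
\[
r^*=\begin{cases}\infty&\text{if every $\lambda\in K$ is separated from $\theta$,}\\ q-\rho&\text{otherwise.}\end{cases}
\]
\end{definition}

Taking $c$ of unit length shows that the separated pairs $(\theta,\lambda)$ form a closed set. Finitely supported measures suffice in the definition of $\rho$, since $(A,\partial_\lambda A)(\lambda;\mu)$ lies in the linear span of the vectors $(\varphi,\partial_\lambda\varphi)(x;\lambda)$.

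\begin{theorem}\label{main}
Suppose that Assumptions \ref{basic} and \ref{analytic} hold, and fix $\gamma\ge1$.
\begin{enumerate}
\item[(i)] For $0<r<r^*$, every sequence of $\gamma$-minimisers satisfies
\[
\sup_n\EE_\theta|\sqrt n(\hat\theta_n-\theta)|^r<\infty.
\]
\item[(ii)] If $q>p$ and $r^*<\infty$, there are $c,\delta>0$ such that, for all large $n$, every $\gamma$-minimiser satisfies
\[
\PP_\theta(|\hat\theta_n-\theta|>\delta)\ge c\,n^{-r^*/2}.
\]
\item[(iii)] If $q=p$ and $r^*=0$, there are $c,\delta>0$ such that, for all large $n$, $G_n$ has a root in $K$ at distance more than $\delta$ from $\theta$ with probability at least $c$.
\end{enumerate}
In particular, for $q>p$, the sequence $|\sqrt n(\hat\theta_n-\theta)|^r$ is uniformly integrable if and only if $r<r^*$, and its mean tends to infinity if $r>r^*$.
\end{theorem}

The theorem applies whether or not efficient equations are included in the system. For $q=p$, parts (i) and (iii) give a deterministic criterion: all roots in $K$ are consistent if and only if $r^*>0$. We do not claim that (i) is sharp when $q=p$.

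\subsection{Efficiency}

In this subsection $p=q=1$, and Assumption \ref{analytic} is not imposed. We say that $g$ has \emph{no false roots} if, for every $\theta$ and every compact $K'\subset\Theta\setminus\{\theta\}$, the $\PP_\theta$-probability that $G_n$ has a root in $K'$ tends to zero. Assumption 3.1 of JS is the following condition: for every $\theta$, $\PP_\theta$-almost surely,
\begin{equation}\label{JS}
A(\lambda)\ne0\ \text{ for all }\lambda\ne\theta,\qquad\int_0^1(w\,\partial_\theta v)(X_t;\theta)\,dt\ne0.
\end{equation}
It excludes false roots, by their Lemma 5.1. The conditional asymptotic variance in their Theorem 3.2 is
\[
\Sigma_g(\theta)=\frac{2\int_0^1(vw)^2(X_t;\theta)\,dt}{\big(\int_0^1(w\,\partial_\theta v)(X_t;\theta)\,dt\big)^2}.
\]

Let $M$ be the interior in $\mathcal X\times\Theta$ of the set
\[
\{(x,\lambda):\ \partial_\theta v(x;\lambda)\ne0,\ \ v(x;\lambda')\ne v(x;\lambda)\text{ for all }\lambda'\ne\lambda\}.
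\]
Put $M_\theta=\{x:(x,\theta)\in M\}$ and
\[
\ii_M(\theta)=\frac12\int_0^1\Big(\frac{\partial_\theta v}{v}\Big)^2(X_t;\theta)\,\mathbf 1\{X_t\in M_\theta\}\,dt.
\]

\begin{theorem}\label{eff}
Suppose that $p=q=1$ and that Assumption \ref{basic} holds.
\begin{enumerate}
\item[(i)] If $g$ has no false roots, then $w\,\partial_\theta v=0$ outside $M$, and $\Sigma_g(\theta)\ge\ii_M(\theta)^{-1}$ whenever $\Sigma_g(\theta)$ is defined.
\item[(ii)] An estimating function satisfying \eqref{JS} exists if and only if $x_0\in\overline{M_\theta}$ for all $\theta$. In that case there are such functions $g_k$ with $\Sigma_{g_k}(\theta)\to\ii_M(\theta)^{-1}$, $\PP_\theta$-almost surely for every $\theta$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{mono}
Suppose in addition that $\ii(\theta)>0$ $\PP_\theta$-almost surely for every $\theta$. Let $g$ satisfy the efficiency condition of JS, namely that $w(\cdot;\lambda)$ is a non-zero multiple of $(\partial_\theta v/v^2)(\cdot;\lambda)$ for each $\lambda$. Then the following are equivalent: $g$ satisfies \eqref{JS}; $g$ has no false roots; $v(x;\cdot)$ is monotone for every $x$.
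\end{corollary}

The direction of monotonicity may depend on $x$.

\section{Examples}

First, consider the Pearson-type coefficient $v=1+(x-\theta)^2$. Since $v(x;2x-\lambda)=v(x;\lambda)$, the set $M$ is empty when $\Theta=\RR$, and no estimating function satisfies \eqref{JS}. When $\Theta=(0,\infty)$ we have $M_\theta=(-\infty,\theta/2)$. Then \eqref{JS} can be met exactly when $x_0\le0$, and all information gathered above the level $\theta/2$ is lost. In both cases $v(x;\theta)-v(x;\lambda)$ is affine in $x$, so the two weights $1$ and $x$ give $r^*=\infty$.

Next, consider a linear model $v=v_0(x)+\theta\cdot f(x)$ satisfying Assumption \ref{analytic}, with $q\ge p$ weights that do not depend on $\lambda$. Here $A(\lambda;\mu)=B(\mu)(\theta-\lambda)$ with $B(\mu)=\int wf^*d\mu$, so a false root forces $\rank B\le p-1$. If the products $w_if_j$ are linearly independent, every matrix $B$ occurs and $\rho=p-1$. The critical order is then either infinite or Kinal's number $q-p+1$.

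The next theorem says how many equations are needed to obtain all moments. A \emph{system} means a function $g$ satisfying Assumptions \ref{basic} and \ref{analytic}.

\begin{theorem}\label{number}
\begin{enumerate}
\item[(i)] Suppose that the model satisfies these two assumptions, and that $v(\cdot;\theta)-v(\cdot;\lambda)$ changes sign at most $d$ times for each $\lambda\in K$. Then the $d+1$ weights $1,x,\dots,x^d$ give $r^*=\infty$.
\item[(ii)] For each $d\ge1$ there are such a model with $p=1$, and a set $K$, for which every system with $q\le d$ has $r^*<\infty$ on a non-empty open set of $\theta$.
\item[(iii)] Let
\[
v(x;\theta)=2+\frac1p\sum_{j=1}^p\sin(\theta_jx),\qquad\Theta=\prod_{j=1}^p(j,j+1),
\]
and let $K$ be a compact box. Every system with $q\ge p$ has $r^*=q-p$ for almost every $\theta$ in the interior of $K$.
\end{enumerate}
\end{theorem}

In (iii), at almost every $\theta$, the $\gamma$-minimisers of a system with $q>p$ thus have uniformly integrable normalised squared error exactly when $q\ge p+3$. The proof uses the classical fact that the functions $\sin\theta x$ realise arbitrary sign patterns; see Vapnik (1995).

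Finally, we delimit the main theorem. In analytic models the loss of moments is caused by reliance on $|G_n|$, and other estimators avoid it. In models that are merely smooth, no estimator need have bounded normalised moments, even under all the assumptions of JS.

\begin{proposition}\label{scope}
\begin{enumerate}
\item[(i)] Suppose that the model satisfies Assumptions \ref{basic} and \ref{analytic}. Let $\tilde\theta_n$ minimise $\sum_i\{n(X_{i/n}-X_{(i-1)/n})^2-v(X_{(i-1)/n};\lambda)\}^2$ over $K$. Then $\sqrt n(\tilde\theta_n-\theta)$ is bounded in $L^r$ for every finite $r$.
\item[(ii)] For every sequence $\varepsilon_n\to0$ there is a $C^\infty$ model with $\Theta=(0,1)$ which has an efficient estimating function satisfying Assumption \ref{basic} and \eqref{JS}, and in which, for all large $n$ and all estimators $T_n$,
\[
\max_{\theta\in\{1/3,\,2/3\}}\PP_\theta(|T_n-\theta|\ge1/6)\ge\varepsilon_n.
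\]
\end{enumerate}
\end{proposition}

\section{Proofs}

Section 5.1 deduces Theorem \ref{main} from four lemmas, which are proved in Section 5.2. Assumption \ref{analytic} holds in both of these sections. Section 5.3 contains the remaining proofs. Positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of the Main Theorem}

Let $\Phi$ be the inverse of $\Psi(x)=\int_{x_0}^x du/b(u;\theta)$. Since $b$ grows at most linearly, $\Phi$ is an analytic bijection of $\RR$. The process $Y=\Psi(X)$ has unit diffusion coefficient and drift $\beta=(a/b-\frac12\partial_xb)\circ\Phi$. By the formulae of Girsanov and It\^o, its law has density
\begin{equation}\label{girs}
L(y)=\exp\Big(\int_0^{y_1}\beta(u)\,du-\frac12\int_0^1(\beta^2+\beta')(y_t)\,dt\Big)
\end{equation}
with respect to Wiener measure on the space $C_0$ of continuous paths starting at zero. This density is bounded above and away from zero on bounded sets. For $y\in C_0$, let $A(\lambda;y)$ and $G_n(\lambda;y)$ be the values computed from the path $\Phi\circ y$, and put $N_n=\sqrt n(G_n-A)$.

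\begin{lemma}\label{approx}
Under $\PP_\theta$, $\sup_K|N_n(\cdot;Y)|$ is bounded in $L^r$ for every finite $r$.
\end{lemma}

\begin{lemma}\label{small}
The index $\chi=\inf_{\lambda\in K\setminus\{\theta\}}|A(\lambda)|/|\lambda-\theta|$ satisfies $\EE_\theta\chi^{-r}<\infty$ for $0<r<r^*$.
\end{lemma}

\begin{lemma}\label{path}
Suppose that $r^*<\infty$. There are an interior point $\lambda_0\ne\theta$ of $K$, a path $y^0\in C_0$, and smooth $e_1,\dots,e_q\in C_0$ with orthonormal derivatives in $L^2[0,1]$, such that
\[
A(\lambda_0;y^0)=0,\qquad\rank\partial_\lambda A(\lambda_0;y^0)=\rho,\qquad\det\partial_zA(\lambda_0;y^0+z\cdot e)|_{z=0}\ne0.
\]
\end{lemma}

\begin{lemma}\label{noise}
Let $W$ be a Wiener process, $e$ as in Lemma \ref{path}, and $\BB$ the closed unit ball of $\RR^q$. The fields $(\lambda,z)\mapsto N_n(\lambda;W+z\cdot e)$ are tight in $C(K\times\BB)$. If $\zeta$ is a $\BB$-valued function of $W$ and of an independent random variable, then $N_n(\theta;W+\zeta\cdot e)$ converges stably to a conditionally Gaussian vector with almost surely non-singular covariance.
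\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Since $A(\theta)=0$ and $|G_n(\hat\theta_n)|\le\gamma|G_n(\theta)|$,
\[
\chi\sqrt n\,|\hat\theta_n-\theta|\le\sqrt n\,|A(\hat\theta_n)|\le(\gamma+1)\sup_K|N_n|.
\]
Apply H\"older's inequality and Lemmas \ref{approx} and \ref{small}.

\medskip
(iii) Here $\rho=p=q$, so $J=\partial_\lambda A(\lambda_0;y^0)$ is invertible. The map $\lambda\mapsto\lambda-J^{-1}A(\lambda;y^0)$ sends a small closed ball $\Lambda\subset K\setminus\{\theta\}$ around $\lambda_0$ into its interior. The same holds for $\lambda\mapsto\lambda-J^{-1}G_n(\lambda)$ when $Y$ is close to $y^0$ and $\sup_K|G_n-A|$ is small. By \eqref{girs} and Lemma \ref{approx}, this event has probability bounded below. Brouwer's theorem gives a root in $\Lambda$.

\medskip
(ii) \emph{Step 1: shifting the path onto a false root.} By Lemma \ref{path}, choose balls $\Lambda\subset K$ around $\lambda_0$ and $\mathcal Y'\subset C_0$ around $y^0$ with two properties. On $\Lambda\times\mathcal Y'$, the matrix $\partial_zA$ and its inverse are bounded. Also, some $\rho\times\rho$ submatrix of $\partial_\lambda A$ stays close to a fixed invertible matrix. The corresponding $\rho$ components of $A$ are then bi-Lipschitz in the corresponding $\rho$ coordinates of $\lambda$, so
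\begin{equation}\label{sublevel}
\operatorname{Leb}\{\lambda\in\Lambda:|A(\lambda;y)|\le u\}\le Cu^\rho,\qquad y\in\mathcal Y',\ u>0.
\end{equation}
After shrinking $\Lambda$, the implicit function theorem gives a ball $\mathcal Y$ around $y^0$ and a continuous $\zeta$ on $\Lambda\times\mathcal Y$ with
\[
A(\lambda;y+\zeta(\lambda,y)\cdot e)=0.
\]
We may assume that $|\zeta|\le\frac12$ and that $y+\zeta\cdot e$ lies in the ball concentric with $\mathcal Y'$ of half its radius.

Let $W$ be a Wiener process, and let $\lambda$ be uniform on $\Lambda$ and independent of $W$. Choose $R$ so that $H=\{W\in\mathcal Y,\ |\int_0^1 e'\,dW|\le R\}$ has positive probability. Put $\zeta=\zeta(\lambda,W)$ on $H$ and $\zeta=0$ elsewhere, and let $W^\circ=W+\zeta\cdot e$.

\emph{Step 2: the noise cannot be cancelled near $\theta$.} Let $K_0\subset K$ be a closed ball around $\theta$, and put $\mathcal A=A(K_0;W^\circ)$. The random $1$-Lipschitz functions $d_m(u)=\inf_{s\ge m}\dist(u,s\mathcal A)$ increase to $\dist(u,T)$, where $T$ is the tangent cone of $\mathcal A$ at zero. By Lemma \ref{cone} and $p<q$, the closed set $T$ is Lebesgue null. Let $N$ be the stable limit of $N_n(\theta;W^\circ)$ from Lemma \ref{noise}. For every $m$,
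\[
\limsup_n\PP\big(\dist(-N_n(\theta;W^\circ),\sqrt n\mathcal A)\le4\varepsilon\big)\le\PP(d_m(-N)\le4\varepsilon).
\]
The right side tends to zero as $m\to\infty$ and then $\varepsilon\to0$, because $N$ has a conditional density.

By this and tightness, we can choose $\varepsilon\in(0,1)$ and $D$, and then $\delta$, so that for all large $n$ the following hold together with $H$, with probability at least $\PP(H)/2$:
\begin{enumerate}
\item[(a)] $\dist(-N_n(\theta;W^\circ),\sqrt n\mathcal A)\ge4\varepsilon$;
\item[(b)] the field in Lemma \ref{noise} is bounded by $D$;
\item[(c)] this field changes by at most $\varepsilon/(3\gamma)$ when each argument moves by at most $\delta$.
\end{enumerate}
We are free to decrease $\delta$, and we take it smaller than the radius of $K_0$.

\emph{Step 3: favourable shifts.} On this event, let $J=\partial_zA(\lambda;W^\circ+z\cdot e)|_{z=0}$ and consider
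\begin{equation}\label{shifts}
z=\zeta+n^{-1/2}J^{-1}\{u-N_n(\lambda;W^\circ)\},\qquad|u|\le\varepsilon/(3\gamma).
\end{equation}
These points fill a set of volume at least $cn^{-q/2}$, and they satisfy $|z-\zeta|\le C(D+1)n^{-1/2}$. For large $n$ they lie in $\BB$, and $y=W+z\cdot e$ lies in $\mathcal Y'$. Taylor's formula gives $\sqrt nA(\lambda;y)=u-N_n(\lambda;W^\circ)+O(n^{-1/2})$. By (b) and (c), for large $n$,
\begin{equation}\label{false}
\sqrt n\,|G_n(\lambda;y)|\le\varepsilon/\gamma,\qquad\sqrt n\,|A(\lambda;y)|\le D+1.
\end{equation}
Since $A(\theta;\cdot)\equiv0$, a bound on the mixed derivative gives, for $|\lambda'-\theta|\le\delta$,
\[
\sqrt n\,|A(\lambda';y)-A(\lambda';W^\circ)|\le C\delta\sqrt n\,|z-\zeta|\le\varepsilon
\]
once $\delta$ is small. Together with (a) and (c), this yields
\begin{equation}\label{true}
\min_{|\lambda'-\theta|\le\delta}\sqrt n\,|G_n(\lambda';y)|\ge2\varepsilon.
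\end{equation}

\emph{Step 4: counting.} Let $E_n(\lambda)$ be the set of $y\in\mathcal Y'$ satisfying \eqref{false} and \eqref{true}. For each fixed $z\in\BB$, the Cameron--Martin formula gives
\[
\PP(W\in E_n(\lambda))\ge e^{-R-1/2}\,\PP(H,\ W+z\cdot e\in E_n(\lambda)).
\]
Averaging over $z\in\BB$ and using \eqref{shifts}, we obtain $\PP(W\in E_n(\lambda))\ge cn^{-q/2}$.

Every $E_n(\lambda)$ is contained in
\[
E_n=\Big\{y\in\mathcal Y':\ \gamma\min_K|G_n(\cdot;y)|<\min_{|\lambda'-\theta|\le\delta}|G_n(\lambda';y)|\Big\}.
\]
Integrating first over $\lambda$ and using \eqref{sublevel}, we also have $\PP(W\in E_n(\lambda))\le Cn^{-\rho/2}\PP(W\in E_n)$. By \eqref{girs}, therefore, $\PP_\theta(Y\in E_n)\ge cn^{-(q-\rho)/2}$. On this event no $\gamma$-minimiser lies within $\delta$ of $\theta$. This proves (ii).

\medskip
Finally, (i) gives uniform integrability for $r<r^*$. On the event in (ii) we have $|\sqrt n(\hat\theta_n-\theta)|\ge\delta\sqrt n$, and this event contributes at least $c\delta^rn^{(r-r^*)/2}$ to the $r$th moment. This proves the last assertion.
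\end{proof}

\subsection{Proofs of Main Lemmas}

\begin{proof}[Proof of Lemma \ref{approx}]
The increments of $X$ are $O(n^{-1/2})$ in every $L^r$, and $\sup_t|X_t|$ has all moments. Hence the remainders in \eqref{taylor} contribute $O(n^{-1/2})$ to $\sup_K|G_n-A|$ in $L^r$. With $\eta_i=(X_{i/n}-X_{(i-1)/n})^2-v(X_{(i-1)/n};\theta)/n$, the rest of $G_n(\lambda)-A(\lambda)$ is
\[
\sum_iw(X_{(i-1)/n};\lambda)\eta_i+\int_0^1\{\varphi(X_{\lfloor nt\rfloor/n};\lambda)-\varphi(X_t;\lambda)\}\,dt.
\]
The supremum of the integral is $O(n^{-1/2})$ in $L^r$ by the mean value theorem. In $L^r$, $\eta_i$ is $O(n^{-1})$ and its conditional mean is $O(n^{-2})$. By Burkholder's inequality, the sum and its $\lambda$-gradient are $O(n^{-1/2})$ in $L^r$, locally uniformly in $\lambda$. Sobolev's embedding with $r>p$ then bounds the supremum of the sum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
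\emph{Step 1: removing the true root.} Let $\Xi$ be the open set of $\xi=(u,\ell)\in(\RR^p\setminus\{0\})\times\RR$ with $\theta+\ell u\in\Theta$. Define
\begin{gather*}
s(x;\xi)=\int_0^1u\cdot\partial_\theta v(x;\theta+t\ell u)\,dt,\qquad
h(y;\xi)=w(\Phi(y);\theta+\ell u)\,s(\Phi(y);\xi),
\end{gather*}
and, for a path $y$, $F(\xi;y)=\int_0^1h(y_t;\xi)\,dt$. Then $A(\theta+\ell u;y)=-\ell F(\xi;y)$. Thus $\chi=\min_{\Xi_0}|F(\cdot;Y)|$, where $\Xi_0=\{|u|=1,\ \ell\ge0,\ \theta+\ell u\in K\}$ is compact. By Assumption \ref{analytic}, $h$ is analytic and the components of $h(\cdot;\xi)$ are linearly independent for every $\xi\in\Xi$.

We claim that
\begin{equation}\label{rank}
F(\xi;y)=0\quad\Longrightarrow\quad\rank\partial_\xi F(\xi;y)\le\rho.
\end{equation}
For $\ell\ne0$ this follows from the chain rule, even with a signed measure in place of the occupation measure of $y$. For $\ell=0$, choose $q$ points at which the vectors $h(\cdot;\xi)$ are independent. For $\xi'$ near $\xi$, add signed masses at these points to make $F(\xi')$ vanish. The masses tend to zero as $\xi'\to\xi$, so \eqref{rank} follows from the lower semicontinuity of the rank.

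\emph{Step 2: a good event.} For small $\tau>0$, let $\Omega_\tau$ be the event that
\[
\sup_t|X_t|\le\tau^{-1},\qquad\sup_t|Y_t|\ge\tau,\qquad|Y_t-Y_{t'}|\le\tau^{-1}|t-t'|^{1/3}\ \text{ for all }t,t'.
\]
Both $\sup|X|$ and the $\frac13$-H\"older norm of $Y$ have all moments. Also $\PP_\theta(\sup|Y|<\tau)\le Ce^{-c/\tau^2}$ by \eqref{girs}. Hence $\PP_\theta(\Omega_\tau^c)=O(\tau^m)$ for every $m$.

For a unit vector $\nu$ and $\xi\in\Xi_0$, some derivative of $\nu\cdot h(\cdot;\xi)$ at zero is non-zero. By compactness there is $d$ such that $\sum_{j=0}^d|\nu\cdot\partial_y^jh(0;\xi)|\ge c$ for all such $\nu$ and $\xi$. On $\Omega_\tau$, the range of $Y$ contains $[0,\tau]$ or $[-\tau,0]$. Taylor's formula and the equivalence of norms on polynomials of degree $d$ therefore give
\begin{equation}\label{type}
\max_{t:\,|Y_t|\le\tau}|\nu\cdot h(Y_t;\xi)|\ge c\tau^d\qquad\text{on }\Omega_\tau.
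\end{equation}

Suppose that $r^*=\infty$. Each $\xi\in\Xi_0$ then has a unit $\nu$ with $\nu\cdot h(\cdot;\xi)\ge0$; for $\ell=0$, take a limit. By H\"older continuity, $\nu\cdot h(Y_t;\xi)$ exceeds half the bound in \eqref{type} for a time at least $c\tau^{3d+3}$. So $\chi\ge c\tau^{4d+3}$ on $\Omega_\tau$, and all inverse moments are finite.

It remains to prove that $\PP_\theta(\chi\le\varepsilon)=O(\varepsilon^r)$ for every $r<q-\rho$. We take $\tau=\varepsilon^\eta$, with a small $\eta>0$ chosen at the end. Exponents denoted by $C$ or $C_k$ do not depend on $\eta$, and constant factors are absorbed in them for small $\tau$.

\emph{Step 3: choosing $q$ coordinates.} Suppose that $\Omega_\tau$ occurs and that $|F(\xi;Y)|\le\varepsilon$ for some $\xi\in\Xi_0$. For each unit $\nu$, the time average of $\nu\cdot h(Y_t;\xi)$ is at most $\varepsilon$ in modulus. By \eqref{type}, its oscillation is at least $c\tau^d$ if $\eta$ is small. The range of $Y$ has length at most $1/\tau$, so $\max_t|\nu\cdot\partial_yh(Y_t;\xi)|\ge c\tau^{d+1}$. Apply this repeatedly, with $\nu$ orthogonal to the vectors already selected. We obtain times $t_1,\dots,t_q$ with
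\begin{equation}\label{det}
\big|\det[\partial_yh(Y_{t_1};\xi),\dots,\partial_yh(Y_{t_q};\xi)]\big|\ge c\tau^{q(d+1)}.
\end{equation}

Since $|\Phi'|\le C(1+|\Phi|)$, we have $|\Phi|\le C/\tau$ within distance $3$ of the range of $Y$. There, $|\beta^2+\beta'|\le\tau^{-C}$. There too, the derivatives of $h$ up to order $k$ are at most $\tau^{-C_k}$, for $\xi$ in a fixed neighbourhood of $\Xi_0$.

Divide $[0,1]$ into cells of length $\sigma=1/\lceil\tau^{-Q}\rceil$, where $Q$ is a large constant. On each cell $\partial_yh(Y_t;\xi)$ varies by at most $\tau^{-C}\sigma^{1/3}$, with $C$ independent of $Q$. For $Q$ large, \eqref{det} then forces the $t_j$ into distinct cells. Let $f_j$ be the symmetric tent function of height one on the cell containing $t_j$. Write $Y=Y^\circ+z\cdot f$, where $z_j$ is the value of $Y$ at the midpoint of that cell minus the average of its endpoint values. Then $z\in[-1,1]^q$. Writing $F(\xi,z)=F(\xi;Y^\circ+z\cdot f)$, we have
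\[
\partial_{z_j}F=\tfrac12\sigma\{\partial_yh(Y_{t_j};\xi)+O(\tau^{-C}\sigma^{1/3})\}.
\]
Fixing $Q$ large enough, we conclude that $\|(\partial_zF)^{-1}\|\le\Gamma:=\tau^{-C}$ for a new exponent $C$.

\emph{Step 4: a volume bound.} There are at most $\sigma^{-q}$ choices of the $q$ cells. Fix one deterministically and condition on $Y^\circ$. We need only consider $Y^\circ$ for which some $z\in[-1,1]^q$ gives a path in $\Omega_\tau$. Under Wiener measure, the $z_j$ are independent $N(0,\sigma/4)$ variables, independent of $Y^\circ$. For $Q$ large, the density \eqref{girs} varies by at most a factor $2$ over the cube. The conditional $\PP_\theta$-density of $z$ is therefore at most $C\sigma^{-q/2}$ on the cube.

We must bound the volume of the $z$-projection of
\[
S=\{(\xi,z)\in\Xi_0\times[-1,1]^q:\ |F(\xi,z)|\le\varepsilon,\ \|(\partial_zF(\xi,z))^{-1}\|\le\Gamma\}.
\]
Enlarge $\Gamma$ so that it also bounds the first two derivatives of $F$ near $\Xi_0\times[-1,1]^q$, and take $\eta$ so small that $\varepsilon\le\Gamma^{-6}$. Let $(\xi_0,z_0)\in S$. For $|\xi-\xi_0|\le\Gamma^{-6}$, the map
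\[
z\mapsto z-\partial_zF(\xi_0,z_0)^{-1}F(\xi,z)
\]
is a $\frac12$-contraction of the ball of radius $\Gamma^{-3}$ around $z_0$. Its fixed point $\zeta(\xi)$ solves $F(\xi,\zeta(\xi))=0$, and $|z-\zeta(\xi)|\le2\Gamma|F(\xi,z)|$ on that ball.

Implicit differentiation bounds the derivatives of $\zeta$ up to order $k$ by $\tau^{-C_k}$. By \eqref{rank}, the Jacobian $-(\partial_zF)^{-1}\partial_\xi F$ of $\zeta$ has rank at most $\rho$ everywhere. After rescaling, Lemma \ref{yomdin} covers the image of $\zeta$ by $\tau^{-C_k}\varepsilon^{-\rho-(p+1)/k}$ balls of radius $\varepsilon$. Every point of $S$ within $\Gamma^{-6}$ of $(\xi_0,z_0)$ has its $z$-coordinate within $2\Gamma\varepsilon$ of this image. Moreover, $S$ is covered by $\tau^{-C}$ such neighbourhoods. Collecting all the factors gives
\[
\PP_\theta(\chi\le\varepsilon)\le\tau^{-C_k}\varepsilon^{q-\rho-(p+1)/k}+O(\tau^m).
\]
Given $r<q-\rho$, choose $k$ large, then $\eta$ small, and then $m$ large.
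\end{proof}

\begin{proof}[Proof of Lemma \ref{path}]
The values that are not separated from $\theta$ form an open set which meets $K$ and excludes $\theta$. As $K$ is convex, this set contains a non-empty open subset $O$ of the interior of $K$.

We first attain the rank $\rho$ inside $O$. Let $(\lambda_1,\mu_1)$ attain it, with $\mu_1$ finitely supported. Choose $x_1,\dots,x_q$ so that $U(\lambda)=[\varphi(x_1;\lambda),\dots,\varphi(x_q;\lambda)]$ is invertible at $\lambda_1$, and put
\[
\mu_\lambda=\det U(\lambda)\,\mu_1-\sum_j\big(\operatorname{adj}U(\lambda)\,A(\lambda;\mu_1)\big)_j\,\delta_{x_j}.
\]
Then $A(\lambda;\mu_\lambda)=0$. The matrix $\partial_\lambda A(\lambda;\mu)|_{\mu=\mu_\lambda}$ is analytic on $\Theta$ and has rank $\rho$ at $\lambda_1$. It therefore has rank $\rho$ at some $\lambda_0\in O$.

Next we make the measure positive. The convex cone generated by the vectors $\varphi(x;\lambda_0)$ lies in no half-space, so it equals $\RR^q$. Every point thus belongs to the support of a finitely supported positive measure annihilating $\varphi(\cdot;\lambda_0)$. Adding such measures, we get one, $\mu'$, whose support contains that of $\mu_{\lambda_0}$ and on whose support the vectors $\varphi(x;\lambda_0)$ span $\RR^q$. For small $t>0$, with finitely many exceptions, $\mu=\mu'+t\mu_{\lambda_0}$ is positive with the same support and $\partial_\lambda A(\lambda_0;\mu)$ has rank $\rho$.

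Let $\pi$ be the occupation measure of a continuous route from $x_0$ through all the atoms of $\mu$. For small $t>0$, changing the masses of $\mu$ by $O(t)$ gives a positive $\mu''$ with $A(\lambda_0;\mu''+t\pi)=0$ and with the same rank. After normalisation, $\mu''+t\pi$ is the occupation measure of a non-constant path that follows the route and pauses at the atoms. Let $y^0$ be the image of this path under $\Psi$.

Finally, the linear map $e\mapsto\int_0^1\partial_y\{\varphi(\Phi(y);\lambda_0)\}|_{y=y^0_t}\,e_t\,dt$, defined on smooth $e\in C_0$, is onto $\RR^q$. Otherwise $\nu\cdot\varphi(\cdot;\lambda_0)$ would be constant on the range of the path for some $\nu\ne0$. The constant would be zero because $A(\lambda_0;y^0)=0$, contradicting analyticity and linear independence. Choose $q$ directions with independent images and orthonormalise them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
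Put $x_t=\Phi(W_t+z\cdot e_t)$, $t_i=i/n$ and $\delta_i=W_{t_i}-W_{t_{i-1}}$. Expand $x_{t_i}-x_{t_{i-1}}$ by Taylor's formula and insert the result in \eqref{taylor}. Uniformly in $(\lambda,z)$,
\begin{align*}
N_n(\lambda;W+z\cdot e)={}&\sqrt n\sum_iw(x_{t_{i-1}};\lambda)\,v(x_{t_{i-1}};\theta)\,(\delta_i^2-n^{-1})\\
&+\sqrt n\int_0^1\{\varphi(x_{\lfloor nt\rfloor/n};\lambda)-\varphi(x_t;\lambda)\}\,dt\\
&+\sqrt n\sum_i(\delta_i^3\psi_1+n^{-1}\delta_i\psi_2)(t_{i-1},W_{t_{i-1}};\lambda,z)+o_{\PP}(1),
\end{align*}
with continuous functions $\psi_1,\psi_2$.

To prove tightness, we may restrict to $\sup|W|\le R$ and truncate the coefficients outside this range. By Burkholder's inequality, the first term is then bounded and Lipschitz in $(\lambda,z)$ in every $L^r$, uniformly in $n$. Kolmogorov's criterion applies to it. The second term and its gradient are bounded by $C+C\sqrt n\int_0^1|W_t-W_{\lfloor nt\rfloor/n}|\,dt=O_{\PP}(1)$. The third term is tight because $\psi_1,\psi_2$ are uniformly continuous on compact sets and $\sqrt n\sum_i(|\delta_i|^3+n^{-1}|\delta_i|)=O_{\PP}(1)$.

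Lemma 5.3 of JS concerns only the true parameter value. Applied to linear combinations of the components of $g$, it states that under $\PP_\theta$ the vector $\sqrt nG_n(\theta)$ converges stably to a conditionally centred Gaussian vector with covariance $2\int_0^1(v^2ww^*)(X_t;\theta)\,dt$. By Assumption \ref{analytic}, this matrix is non-singular for every non-constant path. Stable convergence survives an absolutely continuous change of measure, so the claim holds for constant $\zeta$. It then holds for $\zeta$ with finitely many values. The general case follows by approximating $\zeta$, using tightness of the fields and continuity of the covariance in $z$.
\end{proof}

\subsection{Proofs of the Remaining Results}

We use two standard properties of a non-degenerate scalar diffusion. Every uniform neighbourhood of a continuous path in $\mathcal X$ starting at $x_0$ has positive probability. The range of $X$ almost surely contains a neighbourhood of $x_0$.

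\begin{proof}[Proof of Theorem \ref{eff}]
(i) Suppose that $(w\,\partial_\theta v)(x;\lambda)\ne0$ and that $v(x;\theta)=v(x;\lambda)$ for some $\theta\ne\lambda$. Take this $\theta$ as the true value. For small $t>0$, the numbers $\varphi(x;\lambda\pm t)$ have strictly opposite signs. The same is true of $A(\lambda\pm t)$ for all paths close to one that moves quickly to $x$ and stays there. Hence $G_n$ has a root in $[\lambda-t,\lambda+t]$ with probability bounded below, which is a contradiction. The open set $\{w\,\partial_\theta v\ne0\}$ is therefore contained in $M$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^1w\,\partial_\theta v\,dt\Big)^2\le2\,\ii_M(\theta)\int_0^1(vw)^2\,dt.
\]

(ii) If $x_0\notin\overline{M_\theta}$, the path avoids $M_\theta$ with positive probability. By (i), \eqref{JS} cannot hold.

Conversely, suppose that $x_0\in\overline{M_\lambda}$ for all $\lambda$. Almost surely, the path then spends positive time in every one of the open sets $M_\lambda$. For $(x,\lambda)\in M$, the slope $\{v(x;\theta)-v(x;\lambda)\}/(\theta-\lambda)$ extends to a continuous function of $\theta$ without zeros. It thus has the sign of $\partial_\theta v(x;\lambda)$. Consequently \eqref{JS} holds for any weight that vanishes outside $M$ and has strictly the sign of $\partial_\theta v$ on $M$.

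Let $M^\pm=M\cap\{\pm\partial_\theta v>0\}$. Choose smooth $\psi^\pm\ge0$ with bounded derivatives that are positive exactly on $M^\pm$. By truncation and mollification, choose smooth $u_k^\pm\ge0$ with compact support in $M^\pm$ that converge pointwise and locally boundedly to $\mathbf 1_{M^\pm}|\partial_\theta v|/v^2$. The weights $w_k=u_k^+-u_k^-+(\psi^+-\psi^-)/k$ satisfy \eqref{JS}. Dominated convergence gives $\Sigma_{g_k}\to\ii_M^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mono}]
We know that \eqref{JS} excludes false roots. If $g$ has no false roots, Theorem \ref{eff}(i) gives $\{\partial_\theta v\ne0\}\subseteq M$. A non-monotone $C^1$ function takes every value in some interval at least twice, and it takes one of these values at a point with non-zero derivative. So $v(x;\cdot)$ is monotone for every $x$.

If every $v(x;\cdot)$ is monotone, then $M=\{\partial_\theta v\ne0\}$, and the positivity of $\ii$ gives $x_0\in\overline{M_\lambda}$ for all $\lambda$. The sign argument in the preceding proof yields \eqref{JS}, since a non-zero factor depending only on $\lambda$ does not affect that condition.
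\end{proof}

\begin{proof}[Proof of Theorem \ref{number}]
(i) Up to sign, the polynomial with a simple zero at each sign change is a separating combination of the weights.

(ii) Let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. Take $a=0$, $\Theta=(0,\pi)$ and
\[
v(x;\theta)=2+\eta e^{-x^2}\sum_{j=0}^dL_j(x)\cos(3^j\theta),
\]
with $\eta>0$ so small that $v\ge1$. Differences have at most $d$ sign changes. The identifiability conditions hold because $v(0;\theta)=2+\eta\cos\theta$. Also $v(\cdot;\pi/2)=2$.

Multiplication by $3$ maps a quarter period of the cosine onto three consecutive quarter periods, on which both signs occur. By induction, $(\cos3^j\theta)_{0\le j\le d}$ realises every strict sign pattern. Let the interior of $K$ contain $\pi/2$ and one $\theta$ for each pattern.

Given a system with $q\le d$, choose points $x_0',\dots,x_q'$ so close to the nodes $0,\dots,q$ that the signs of $v(\cdot;\theta)-2$ persist for these finitely many $\theta$. By analyticity, we can arrange that any $q$ of the vectors $w_j=w(x_j';\pi/2)$ are independent. Then $\sum_j\alpha_jw_j=0$ with all $\alpha_j\ne0$. Take a $\theta$ whose pattern agrees with the signs of the $\alpha_j$. A separating vector $c$ would satisfy $\alpha_j\,c\cdot w_j\ge0$ for all $j$. Hence $c\cdot w_j=0$ for all $j$, and $c=0$. So $\pi/2$ is separated neither from this $\theta$ nor from its neighbours.

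(iii) The model satisfies the assumptions because trigonometric functions with distinct positive frequencies are linearly independent.

\emph{Separation fails.} Fix $\lambda\in K$, and consider values $\theta$ that differ from $\lambda$ only in the first coordinate. Suppose that $\lambda$ is separated from $q+1$ such values, by vectors $c_0,\dots,c_q$, and that their first coordinates $\omega_0,\dots,\omega_q$ are, together with $\lambda_1$, rationally independent. Take a non-trivial relation $\sum_j\alpha_jc_j=0$. By Kronecker's theorem there is an interval of $x$ on which $\sin\omega_jx-\sin\lambda_1x$ has the sign of $\alpha_j$ whenever $\alpha_j\ne0$. On this interval the terms $\alpha_jc_j\cdot w(x;\lambda)$ are non-negative and sum to zero, so they all vanish. This contradicts Assumption \ref{analytic}.

The first coordinates for which separation holds thus lie in a finite-dimensional vector space over $\mathbb Q$, which is countable. By Fubini's theorem, $r^*=q-\rho$ for almost every $\theta$.

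\emph{The rank is $p$.} Given $\theta$, obtain $\lambda\ne\theta$ by changing its first coordinate. Put $s=\pi/(\theta_1+\lambda_1)$ and $x_k=(2k-1)s$ for $k=1,\dots,p$. Then $v(x_k;\lambda)=v(x_k;\theta)$. Choose $\lambda_1$ so that the numbers $\cos\theta_js$ are non-zero and have distinct squares. The matrix $[\cos\theta_jx_k]$ consists of the first $p$ odd Chebyshev polynomials evaluated at these numbers, so it is invertible. Since $\cos\lambda_1x_k=-\cos\theta_1x_k$, both $[\partial_\theta v(x_k;\theta)]$ and $[\partial_\theta v(x_k;\lambda)]$ are invertible.

The $p$ equations $v(x_k;\lambda)=v(x_k;\theta)$ therefore define a local diffeomorphism $(\theta,x_1,\dots,x_p)\mapsto(\lambda,x_1,\dots,x_p)$. By analyticity, the vectors $w(x_k;\lambda)$, $k\le p$, are independent outside a null set. So, for almost every nearby $\theta$, there are solutions $\lambda,x_1,\dots,x_p$ for which they are independent. With $\mu=\sum_k\delta_{x_k}$ we get $A(\lambda;\mu)=0$, and
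\[
\partial_\lambda A(\lambda;\mu)=-\sum_kw(x_k;\lambda)\,\partial_\theta v(x_k;\lambda)^*
\]
has rank $p$. Countably many such neighbourhoods cover $\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{scope}]
(i) Use $\eta_i$, $s$ and $\Xi_0$ from Section 5.2. Comparing the criterion at $\tilde\theta_n$ and at $\theta$ gives
\[
|\tilde\theta_n-\theta|\,\min_{\xi\in\Xi_0}\frac1n\sum_is(X_{(i-1)/n};\xi)^2\le2\sup_{\lambda\in K}\Big|\sum_i\eta_i\,\partial_\theta v(X_{(i-1)/n};\lambda)\Big|.
\]
As in Lemma \ref{approx}, the right side is $O(n^{-1/2})$ in every $L^r$. So is the difference between the minimum and $\chi'=\min_{\Xi_0}\int_0^1s(X_t;\xi)^2dt$. Since $K$ is bounded, $\chi'|\tilde\theta_n-\theta|=O(n^{-1/2})$ in every $L^r$. Step 2 of the proof of Lemma \ref{small}, applied to the non-negative function $s^2$, shows that $\chi'$ has all inverse moments.

(ii) Take $a=0$, $x_0=0$ and $b=1+\theta f$ with $f=\sum_{k\ge1}f_k$. Here $f_k$ is smooth, vanishes on $[-\delta_k,\delta_k]$, is positive elsewhere, and has $C^{k+2}$-norm at most $2^{-k}$. The sequence $\delta_k\downarrow0$ is chosen below. By Corollary \ref{mono}, the efficient weight $\partial_\theta v/v^2$ satisfies \eqref{JS}.

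In this model $\int_0^y\beta=-\frac12\log b(\Phi(y);\theta)$, so the density \eqref{girs} is bounded below by an absolute constant. Let $\phi_n$ be the $N(0,1/n)$ density. The map $\Psi$ is $1$-Lipschitz, and $f\le2^{-n}$ on $[-\delta_n,\delta_n]$. On $[-\delta_n,\delta_n]^n$, the density of the observations is therefore at least
\[
c\prod_{i=1}^n\frac{\phi_n(\Psi(x_i)-\Psi(x_{i-1}))}{b(x_i;\theta)}\ge c'\prod_{i=1}^n\phi_n(x_i-x_{i-1})
\]
for every $\theta$, with $c'$ absolute. The laws under $\theta=1/3$ and $\theta=2/3$ thus dominate a common measure of mass at least $c'\,\PP(\sup_{t\le1}|W_t|\le\delta_n)$. The two error probabilities add up to at least this mass. It exceeds $2\varepsilon_n$ for large $n$ if $\delta_n$ decreases slowly enough.
\end{proof}

\appendix
\section{Auxiliary Results}

The first lemma is a special case of the quantitative Sard theorem of Yomdin (1983); see also Yomdin and Comte (2004, Chapter 9).

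\begin{lemma}\label{yomdin}
Let $\zeta$ be a $C^k$ map from the closed unit ball of $\RR^m$ to $\RR^q$. Suppose that its derivatives of orders $1,\dots,k$ are bounded by one, and that its Jacobian has rank at most $\rho$ everywhere. For $0<\varepsilon\le1$, its image can be covered by $C(m,q,k)\,\varepsilon^{-\rho-m/k}$ balls of radius $\varepsilon$.
\end{lemma}

\begin{lemma}\label{cone}
Let $\mathcal A\subset\RR^q$ be the image of a closed ball in $\RR^p$ under a map that is analytic on a neighbourhood of the ball. If $p<q$, the tangent cone $T=\bigcap_m\overline{\bigcup_{s\ge m}s\mathcal A}$ is Lebesgue null.
\end{lemma}

\begin{proof}
The set $S=\{(u,t):0<t<1,\ tu\in\mathcal A\}$ is definable in the o-minimal structure of globally subanalytic sets, and it has dimension at most $p+1$. The frontier $\overline S\setminus S$ of a non-empty definable set has strictly smaller dimension (van den Dries, 1998, Chapter 4, Theorem 1.8). This frontier contains $T\times\{0\}$, so $\dim T\le p$.
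\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bibby, B.~M. and S\o rensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli} 1, 17--39.

Dohnal, G. (1987). On estimating the diffusion coefficient. \emph{J. Appl. Probab.} 24, 105--114.

Dom\'inguez, M.~A. and Lobato, I.~N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 119--151.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7, 899--912.

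Hansen, L.~P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

Jacod, J. and S\o rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Stat. Inference Stoch. Process.} 21, 415--434.

Jakobsen, N.~M. and S\o rensen, M. (2017). Efficient estimation for diffusions sampled at high frequency over a fixed time interval. \emph{Bernoulli} 23, 1874--1910. arXiv:1507.06792.

Kinal, T.~W. (1980). The existence of moments of $k$-class estimators. \emph{Econometrica} 48, 241--249.

Moreira, M.~J., Newey, W.~K. and Sharifvaghefi, M. (2026). An algebraic approach to continuously updating GMM: estimation and inference. arXiv:2609.36445.

Small, C.~G., Wang, J. and Yang, Z. (2000). Eliminating multiple root problems in estimation. \emph{Statist. Sci.} 15, 313--341.

Uchida, M. and Yoshida, N. (2013). Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. \emph{Stochastic Process. Appl.} 123, 2851--2876.

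Vapnik, V.~N. (1995). \emph{The Nature of Statistical Learning Theory}. Springer.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 495--515.

Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\endgroup
\end{document}
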